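# Minimax Online Kernel Selection via Balanced Incremental Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel selection on a budget has to choose among $N$ kernels, learn a hypothesis and store at most $B$ examples, all in one pass over $T$ rounds. For the regularized hinge loss, the known logarithmic regret bound requires almost every example to lie within feature distance $O(\ln T/T)$ of a stored one, and it is linear when this distance is a constant. We remove this requirement and determine the optimal regret. We first define the balanced incremental sketch (BIS), an unbiased weighted buffer whose variance adapts to the spectra of the kernel matrices. Sharing one such buffer among all candidates gives regret $O(\ln T+T/B+\sqrt{T\ln N})$ on every sequence. The second term shrinks with the eigenvalue tails, and the third becomes negligible on i.i.d. data with a gap between the kernels. We prove that all three terms are necessary for Gaussian kernels. For a Gaussian kernel on a ball in $\mathbb R^d$, we also locate a sharp threshold. With regularization $\lambda$ and budget $(c\ln T/\ln\ln T)^d/d!$, the minimax regret is $T^{1-c+o(1)}$ if $c<1$ and $(1+o(1))\ln T/(2\lambda)$ if $c>1$.

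## 1 Introduction

The kernel fixes the reproducing kernel Hilbert space (RKHS) in which a kernel method searches for a hypothesis. In the online setting, the kernel must be chosen while the hypothesis is being learned, and only a few past examples can be kept. The regret thus has three sources: learning, the budget and selection. Without a budget and with one kernel, a regularized loss admits logarithmic regret [Hazan *et al.*, 2007]. The question is when this rate survives the other two constraints.

Online kernel selection and budgeted learning have both been studied extensively. Yang *et al.* (2012) sampled the kernel from a learned distribution, and Zhang *et al.* (2021) obtained $O(\sqrt T)$ bounds for a continuum of kernels. For unregularized losses, Li and Liao (2022) established the trade-off $\max\{\sqrt T,T/\sqrt B\}$ with an additional selection cost $O(\sqrt{T\ln N})$, and later gave data-dependent bounds [Li and Liao, 2024]. Second-order methods achieve polylogarithmic regret with small models [Calandriello *et al.*, 2017; Jézéquel *et al.*, 2019], but they need curvature that the hinge loss lacks. For the regularized hinge loss, Wang *et al.* (2012) bounded the regret by a logarithmic term plus $T$ times an average gradient error.

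The closest work is that of Zhang and Liao (2018), who extended this analysis to varying Gaussian kernels with their algorithm OKS-ISKA. We know of no later improvement of their Theorem 3 for the regularized regret. Besides terms of order $B\ln T$, their bound contains a term of order $T\sqrt{2\theta-2Z}$. Here $\sqrt{2\theta-2Z}$ is an assumed bound on the feature distance between an unsampled example and its surrogate in the buffer, and $\theta$ is exponential in the dimension. The logarithmic rate follows by taking this distance to be $O(\ln T/T)$, which the algorithm does not guarantee.

In this paper, we prove a regret bound with no assumption on the data or on the run of the algorithm (Theorem 2), together with matching lower bounds (Theorem 3). They give the minimax regret of Gaussian kernel selection up to constant factors, a spectral characterization for every single kernel, and the budget needed for logarithmic regret, including its leading constant (Corollaries 1–3). The main difficulty is to discard examples without bias and with a variance governed by a principal subspace that is not yet known. We overcome it with a random update whose variance is controlled by all low-dimensional subspaces simultaneously.

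## 2 Notations and Preliminary

Write $[T]=\{1,\dots,T\}$. The examples $(x_t,y_t)\in\mathcal X\times\{-1,+1\}$, $t\in[T]$, do not depend on the random choices of the learner. The loss $\ell(\cdot,y)$ is convex and 1-Lipschitz, as is the hinge loss $\ell(o,y)=\max\{0,1-yo\}$.

The candidate kernels $\kappa_1,\dots,\kappa_N$ satisfy $\kappa_i(x,x)=1$. We denote the RKHS of $\kappa_i$ by $\mathcal H_i$, its norm by $\|\cdot\|_i$, and its kernel matrix on $x_1,\dots,x_t$ by $K_{i,t}$. For a probability vector $p$, put $\kappa_p=\sum_ip_i\kappa_i$. *Gaussian candidates* are $\kappa_i(x,x')=\exp(-\|x-x'\|^2/(2\sigma_i^2))$ with $\sigma_1<\dots<\sigma_N$.

A learner with budget $B$ keeps a buffer $\mathcal V_t\subseteq\mathcal V_{t-1}\cup\{t\}$, with $\mathcal V_0=\emptyset$ and $|\mathcal V_t|\le B$. Before seeing example $t$, it chooses a kernel $\kappa^{(t)}$ and a hypothesis $f_t\in\operatorname{span}\{\kappa^{(t)}(\cdot,x_s):s\in\mathcal V_{t-1}\}$. In *select mode*, $\kappa^{(t)}$ is a candidate. In *mix mode*, it may be any $\kappa_p$. The instantaneous loss and the regret are

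$$\mathcal L_t(\kappa,f)=\ell(f(x_t),y_t)+\frac\lambda2\|f\|^2_{\mathcal H_\kappa},$$

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathcal L_t(\kappa^{(t)},f_t)-\min_{i\in[N]}\min_{f\in\mathcal H_i}\sum_{t=1}^T\mathcal L_t(\kappa_i,f).$$

The comparator is at least as strong as one whose kernel is chosen by the maximum mean discrepancy (MMD), as in [Zhang and Liao, 2018]. If all norms are instead measured in their surrogate space, our upper bounds apply with $N=1$ and the narrowest Gaussian.

For the hinge loss, $\mathcal R_T^{\rm sel}$ and $\mathcal R_T^{\rm mix}$ denote the infimum over learners of the supremum of $\mathrm{Reg}_T$ over sequences. Clearly $\mathcal R_T^{\rm mix}\le\mathcal R_T^{\rm sel}$. When $N=1$ we write $\mathcal R_T$.

For $M\succeq0$, let $\mathrm{tail}_m(M)$ be the sum of all but its $m$ largest eigenvalues. If $M$ is the Gram matrix of $a_1,\dots,a_t$, then

$$\mathrm{tail}_m(M)=\min_{\dim\mathcal F\le m}\sum_{s\le t}\operatorname{dist}^2(a_s,\mathcal F).\tag{1}$$

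We use three published results.

**AdaHedge** [de Rooij *et al.*, 2014, Theorem 6, after translation and rescaling]. Let $N\ge2$, and suppose that the entries of each loss vector $l_t\in\mathbb R^N$ differ by at most $S$. AdaHedge computes probability vectors $p_t$ from $l_1,\dots,l_{t-1}$ such that

$$\sum_t\langle p_t,l_t\rangle-\min_i\sum_tl_{t,i}\le2\Big(\ln N\sum_t\operatorname{Var}_{i\sim p_t}l_{t,i}\Big)^{1/2}+S\Big(\frac43\ln N+2\Big).\tag{2}$$

**Restricted invertibility** [Spielman and Srivastava, 2012, Theorem 2 with $\epsilon=1/2$]. A nonzero $n\times n$ matrix $M\succeq0$ has a principal submatrix of order $\lfloor\operatorname{tr}M/(4\|M\|)\rfloor$ whose eigenvalues are at least $\operatorname{tr}M/(4n)$.

**The van Trees inequality** [Gill and Levit, 1995], in the following case. Let $0<a<1$, and let $u$ have density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Any estimate $\hat u$ based on $n$ conditionally independent signs of mean $u$ satisfies

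$$\mathbb E(\hat u-u)^2\ge\big(n/(1-a^2)+\pi^2/a^2\big)^{-1}.\tag{3}$$

## 3 Balanced Incremental Sketch

In this section, we define the sketch that maintains the buffer. Fix $B\ge3$ and $\varepsilon\in[1/B,1/3]$, and set

$$m=\lfloor(1-3\varepsilon)B\rfloor,\qquad W_t=\frac{2^{\lceil\log_2t\rceil}}{\varepsilon B}\in\Big[\frac t{\varepsilon B},\frac{2t}{\varepsilon B}\Big).$$

The *Balanced Incremental Sketch (BIS)* receives vectors $z_1,z_2,\dots$ in a Hilbert space, with $\|z_t\|^2\le N$. It keeps weights $w_s\ge0$, and the buffer consists of the indices of positive weight. We write $w_s^{(t)}$ for the weights at the end of round $t$.

At round $t$, we insert the new index with $w_t=1$. As long as $B+1$ weights are positive, we perform a *step* on the active set $A=\{j:0<w_j<W_t\}$. Let $n=|A|$. A step consists of two operations.

- **BALANCE.** Let $G_{jl}=\langle z_j,z_l\rangle+j^{-2}\mathbb 1[j=l]$ for $j,l\in A$. Let the columns of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^A$. For a diagonal matrix $D$ with entries $D_j>0$, define
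$$U=Q\big(Q^\top(G+D)Q\big)^{-1}Q^\top,\qquad q_j=D_jU_{jj}.$$
Start from $D=I$. One coordinate at a time, double a $D_j$ with $q_j<\varepsilon/4$ or halve a $D_j$ with $q_j>\varepsilon$, until
$$\varepsilon/4\le q_j\le\varepsilon\quad\text{for all }j\in A.\tag{4}$$

- **MOVE.** Write $U=\sum_kv_kv_k^\top$ with $v_k\ne0$. Let $\alpha_k^\pm>0$ be the largest numbers with $w_A\pm\alpha_k^\pm v_k\in[0,W_t]^A$. Draw $k$ with probability $\chi/(\alpha_k^+\alpha_k^-)$, where $\chi$ is the normalizing constant. Add $\alpha_k^+v_k$ to $w_A$ with probability $\alpha_k^-/(\alpha_k^++\alpha_k^-)$, and otherwise subtract $\alpha_k^-v_k$.

Given $k$, the change $\delta$ of the weights has mean zero and second moment $\alpha_k^+\alpha_k^-v_kv_k^\top$. Hence, conditionally on the past,

$$\mathbb E\,\delta=0,\qquad\mathbb E\,\delta\delta^\top=\chi U.\tag{5}$$

Since $U\mathbf 1=0$, every $v_k$ sums to zero, so the weights in round $t$ sum to $t$. Steps occur only for $t>B$. Then $W_t>1$, all weights are at most $W_t$, and at most $\varepsilon B$ of them equal $W_t$. Thus

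$$(1-\varepsilon)B+1\le n\le B+1.\tag{6}$$

Each step sends a weight to $0$ or to $W_t$, so a round has at most $\varepsilon B+1$ steps. Lemma 1 shows that BALANCE terminates.

Martingale moves to the boundary of a cube come from the cube method [Deville and Tillé, 2004], and a rising weight threshold is used in reservoir sampling [Cohen *et al.*, 2009]. Bounding a covariance by its diagonal is the principle of sub-isotropic rounding [Bansal, 2019]. The ridge form of $U$ resembles the covariance bound of Harshaw *et al.* (2024), and (4) is a scaling in the spirit of Forster (2002). Related offline results concern quadrature with positive weights [Hayakawa *et al.*, 2022; Neumayer *et al.*, 2026]. The additional property needed here is inequality (8) below, which holds for subspaces that the algorithm never sees.

## 4 New Online Kernel Selection Approach

In this section, we let all candidates share one BIS of their gradients. Unbiased removal of support vectors goes back to Zhao *et al.* (2012), and shared buffers and shared derivatives appear in [Li and Liao, 2022; 2024].

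### 4.1 Integration with BIS

At round $t$, candidate $i$ is assigned a derivative $g_{t,i}\in[-1,1]$, specified below. We feed BIS with

$$z_t=\big(g_{t,i}\,\kappa_i(\cdot,x_t)\big)_{i\in[N]}\in\mathcal H_1\oplus\dots\oplus\mathcal H_N.\tag{7}$$

The sketched gradient sum and the hypothesis of candidate $i$ are

$$h_{t,i}=\sum_{s\in\mathcal V_t}w_s^{(t)}g_{s,i}\,\kappa_i(\cdot,x_s),\qquad f_{t,i}=-\frac{h_{t-1,i}}{\lambda t}.$$

The quantity $\|h_{t,i}\|_i^2$ is a sketched kernel alignment, with derivatives in place of labels. Since the weights are nonnegative and sum to the number of past rounds, $\|f_{t,i}\|_i\le1/\lambda$.

### 4.2 Application to Online Kernel Learning

Let $p_t$ be the AdaHedge distribution over the candidates, with $p_t=1$ if $N=1$.

In select mode, we draw $i\sim p_t$ and play $(\kappa_i,f_{t,i})$. We set $o_{t,j}=f_{t,j}(x_t)$ for every $j\in[N]$.

In mix mode, we play $\kappa_{p_t}$ and $f_t=\sum_ip_{t,i}f_{t,i}$. We set $o_{t,j}=f_t(x_t)$ for every $j\in[N]$.

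In both modes, $g_{t,i}$ is a subgradient of $\ell(\cdot,y_t)$ at $o_{t,i}$, chosen by a fixed rule. In mix mode it does not depend on $i$, so all the $f_{t,i}$ have the same coefficient vector. Consequently $f_t$ is an expansion in $\kappa_{p_t}$ over the buffer, with squared norm $\sum_ip_{t,i}\|f_{t,i}\|_i^2$.

Define the surrogate loss

$$c_{t,i}(f)=\ell(o_{t,i},y_t)+g_{t,i}\big(f(x_t)-o_{t,i}\big)+\frac\lambda2\|f\|_i^2,\qquad l_{t,i}=c_{t,i}(f_{t,i}).$$

By convexity, $c_{t,i}(f)\le\mathcal L_t(\kappa_i,f)$. The loss of the learner equals $\langle p_t,l_t\rangle$ in mix mode, and has this conditional expectation in select mode. Algorithm 1, OKS-BIS, collects these operations.

**Algorithm 1: OKS-BIS**

**Require:** budget $B$, regularization $\lambda$, candidate kernels, parameter $\varepsilon$, mode.

For $t=1,2,\dots$:

1. Form the $f_{t,i}$, and choose $(\kappa^{(t)},f_t)$ from $p_t$ according to the mode.
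2. Receive $x_t$, predict $\operatorname{sgn}f_t(x_t)$, and receive $y_t$.
3. Compute $g_{t,i}$ and $l_{t,i}$ for all $i$, and pass $l_t$ to AdaHedge.
4. Insert $z_t$ with weight 1.
5. While $B+1$ weights are positive, perform BALANCE and MOVE.

## 5 Theoretical Analysis

In this section, we bound the variance of BIS and the regret of OKS-BIS, prove that the regret is optimal, and discuss the computational cost.

### 5.1 Unbiasedness and Regret Analysis

We begin with a single step.

**Lemma 1.** *At round $t$, BALANCE stops after $O(\varepsilon^{-1}B\ln(Nt))$ updates. Its output satisfies $U\preceq(4/\varepsilon)\operatorname{diag}(U)$. Moreover, for every subspace $\mathcal F$ of dimension at most $m$,*

$$\operatorname{tr}(UG)\le\frac4{\varepsilon^2}\sum_{j\in A}U_{jj}\big(\operatorname{dist}^2(z_j,\mathcal F)+j^{-2}\big).\tag{8}$$

*Proof.* Consider the potential

$$\Psi(D)=\ln\det\big(Q^\top(G+D)Q\big)-\frac\varepsilon2\sum_j\ln D_j.$$

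By the matrix determinant lemma, multiplying $D_j$ by $a$ changes $\Psi$ by $\ln(1+(a-1)q_j)-(\varepsilon/2)\ln a$. For a doubling this is at most $\varepsilon(1/4-(\ln2)/2)$, and for a halving it is at most $\varepsilon(\ln2-1)/2$. Both are less than $-\varepsilon/11$.

Initially $\Psi(I)\le\ln\det(G+I)\le n\ln(N+2)$, by interlacing and Hadamard's inequality. For a positive diagonal matrix $\Lambda$, Jacobi's complementary minor identity and the AM–GM inequality give

$$\det(Q^\top\Lambda Q)=\det\Lambda\cdot\frac1n\sum_j\Lambda_{jj}^{-1}\ge(\det\Lambda)^{1-1/n}.$$

Since $G\succeq t^{-2}I$, taking $\Lambda=D+t^{-2}I$ yields

$$\Psi(D)\ge\Big(1-\frac1n-\frac\varepsilon2\Big)\sum_j\ln(D_j+t^{-2})\ge-2n\ln t.$$

This bounds the number of updates.

The matrix $(G+D)^{1/2}U(G+D)^{1/2}$ is an orthogonal projection of rank $n-1$. Therefore $U\preceq(G+D)^{-1}$ and $\operatorname{tr}(UG)=n-1-\sum_jq_j$. By (4), $U\preceq D^{-1}\preceq(4/\varepsilon)\operatorname{diag}(U)$. By (4), (6) and $\varepsilon B\ge1$,

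$$B\ge\operatorname{tr}(UG)\ge(1-\varepsilon)n-1\ge(1-\varepsilon)^2B-\varepsilon\ge(1-2\varepsilon)B.$$

Let $e_j$ be the standard basis of $\mathbb R^A$, and let $\Phi$ be the linear map $e_j\mapsto(z_j,e_j/j)$, so that $\Phi^*\Phi=G$. The operator $P=\Phi U\Phi^*$ satisfies $0\preceq P\preceq\Phi G^{-1}\Phi^*\preceq I$ and $\operatorname{tr}P=\operatorname{tr}(UG)$. Let $\Pi$ project onto the orthogonal complement of $\mathcal F\oplus\{0\}$. Since $I-\Pi$ has rank at most $m$,

$$\operatorname{tr}(\Pi P)\ge\operatorname{tr}P-m\ge\varepsilon B\ge\varepsilon\operatorname{tr}(UG).$$

On the other hand,

$$\operatorname{tr}(\Pi P)=\operatorname{tr}(U\Phi^*\Pi\Phi)\le\frac4\varepsilon\sum_jU_{jj}\|\Pi\Phi e_j\|^2,$$

and $\|\Pi\Phi e_j\|^2=\operatorname{dist}^2(z_j,\mathcal F)+j^{-2}$. This proves (8). □

Inequality (8) charges each example in proportion to the variance of its own weight. That variance has a bounded total, however long the example stays in the buffer.

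**Theorem 1.** *Let $u_1,u_2,\dots$ be bounded vectors in a Hilbert space. Suppose that $z_t$ and $u_t$ are determined before the steps of round $t$, possibly from earlier random choices. Put $\mathrm{err}_t(u)=\sum_{s\le t}(w_s^{(t)}-1)u_s$. Then $\mathrm{err}_t(u)-\mathrm{err}_{t-1}(u)$ has mean zero given everything before the steps of round $t$, and the following bounds hold.*

*(a) If all $\|u_s\|\le1$, then $\mathbb E\|\mathrm{err}_t(u)\|^2\le8t^2/(\varepsilon^2B)$.*

*(b) If $\operatorname{dist}(z_s,\mathcal F)\le r_s$ for $s\le t$, where $\mathcal F$ and the $r_s$ are nonrandom and $\dim\mathcal F\le m$, then*

$$\mathbb E\|\mathrm{err}_t(z)\|^2\le\frac{8t}{\varepsilon^3B}\Big(2+\sum_{s\le t}r_s^2\Big).$$

*Proof.* An insertion leaves the error unchanged. A step adds $\sum_j\delta_ju_j$, which has conditional mean zero by (5). The number of steps is bounded, so the first claim follows.

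The error vanishes for $t\le B$, so let $t>B$. Below, sums run over the steps of rounds $1,\dots,t$, and $U$ is extended by zero outside $A$. Each $w_s$ is a martingale started at 1, and $0\le w_s^{(t)}\le W_t$. Orthogonality of martingale increments gives

$$\mathbb E\sum_{\rm steps}\chi U_{ss}=\mathbb E\big(w_s^{(t)}\big)^2-1\le W_t\le\frac{2t}{\varepsilon B}.\tag{9}$$

It also gives

$$\mathbb E\|\mathrm{err}_t(u)\|^2=\mathbb E\sum_{\rm steps}\chi\operatorname{tr}(UG_u),$$

where $G_u$ is the Gram matrix of the active $u_j$. In case (a), Lemma 1 yields $\operatorname{tr}(UG_u)\le(4/\varepsilon)\sum_jU_{jj}$, and we sum (9) over $s\le t$. In case (b), we use $G_z\preceq G$, then (8) and (9), and finally $\sum_ss^{-2}\le2$. □

For the regret bound, let $M_t=K_{1,t}\oplus\dots\oplus K_{N,t}$ in select mode and $M_t=\sum_iK_{i,t}$ in mix mode. Define

$$\tau_t=\min\Big\{t,\ \frac{2+\mathrm{tail}_m(M_t)}\varepsilon\Big\},$$

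$$\Gamma_T=\frac{1+\ln T}{2\lambda}+\frac{11\ln N}\lambda+\frac4{\lambda\varepsilon^2B}\Big(\tau_T+\sum_{t<T}\frac{\tau_t}{t+1}\Big).$$

We call the last summand the *budget term*. It is at most $8T/(\lambda\varepsilon^2B)$, whatever the kernels, their number and the dimension.

**Theorem 2.** *In either mode, OKS-BIS has the following guarantees.*

*(a) For every sequence and every $T$,*

$$\mathrm{Reg}_T\le\Gamma_T+\frac5{2\lambda}\sqrt{T\ln N}.$$

*(b) Let the examples be i.i.d., and put $F(\kappa)=\min_{f\in\mathcal H_\kappa}\mathbb E\,\mathcal L_1(\kappa,f)$. Suppose that there are $i^*$ and a gap $\Delta>0$ such that $F(\kappa_p)\ge F(\kappa_{i^*})+\Delta(1-p_{i^*})$ for every $p$ allowed by the mode (unit vectors in select mode). Then, with expectations over the data,*

$$\mathbb E\,\mathrm{Reg}_T\le\Big(\sqrt{\mathbb E\,\Gamma_T}+\frac5\lambda\sqrt{\frac{\ln N}\Delta}\Big)^2.$$

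*Proof.* Fix the sequence, a candidate $i$ and $f\in\mathcal H_i$. Write $u_t=g_{t,i}\kappa_i(\cdot,x_t)$, $h_t=h_{t,i}$ and $\xi_t=\mathrm{err}_t(u)-\mathrm{err}_{t-1}(u)$. Then $h_t=h_{t-1}+u_t+\xi_t$.

*Sketching error.* We claim that

$$V_t:=\sum_{s\le t}\mathbb E\|\xi_s\|^2=\mathbb E\|\mathrm{err}_t(u)\|^2\le\frac{8t\tau_t}{\varepsilon^2B}.\tag{10}$$

Theorem 1(a) handles the first entry in the minimum defining $\tau_t$. For the second entry, $\mathrm{err}_t(u)$ is a component of $\mathrm{err}_t(z)$. It thus suffices to satisfy the hypothesis of Theorem 1(b) with $\sum_sr_s^2=\mathrm{tail}_m(M_t)$.

In mix mode, $M_t$ is the Gram matrix of the vectors $(\kappa_j(\cdot,x_s))_{j\in[N]}$, and $z_s$ is such a vector times a scalar in $[-1,1]$. We take the minimizing subspace in (1).

In select mode, let $m_j$ of the $m$ largest eigenvalues of $M_t$ come from block $j$. Take $\mathcal F=\bigoplus_j\mathcal F_j$, where $\mathcal F_j\subseteq\mathcal H_j$ attains $\mathrm{tail}_{m_j}(K_{j,t})$ in (1). Since $|g_{s,j}|\le1$, we may take $r_s^2=\sum_j\operatorname{dist}^2(\kappa_j(\cdot,x_s),\mathcal F_j)$.

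In both modes, $\mathcal F$ and the $r_s$ depend only on the inputs. This proves (10).

*Learning with one kernel.* From $f_{t,i}=-h_{t-1}/(\lambda t)$,

$$\langle u_t,f_{t,i}\rangle+\frac\lambda2\|f_{t,i}\|^2=\frac{\|u_t\|^2+(1+1/t)\|h_{t-1}\|^2-\|h_{t-1}+u_t\|^2}{2\lambda t}.$$

By Theorem 1, $\mathbb E\|h_{t-1}+u_t\|^2=\mathbb E\|h_t\|^2-\mathbb E\|\xi_t\|^2$. Also $h_0=0$, and $(1+1/t)/t\le1/(t-1)$ for $t\ge2$. Telescoping gives

$$\mathbb E\sum_t\Big(\langle u_t,f_{t,i}\rangle+\frac\lambda2\|f_{t,i}\|^2\Big)\le\sum_t\frac{1+\mathbb E\|\xi_t\|^2}{2\lambda t}-\frac{\mathbb E\|h_T\|^2}{2\lambda T}.$$

For the comparator, unbiasedness gives

$$\mathbb E\sum_t\Big(\langle u_t,f\rangle+\frac\lambda2\|f\|^2\Big)=\mathbb E\langle h_T,f\rangle+\frac{\lambda T}2\|f\|^2\ge-\frac{\mathbb E\|h_T\|^2}{2\lambda T}.$$

Summation by parts shows that $\sum_t\mathbb E\|\xi_t\|^2/t=V_T/T+\sum_{t<T}V_t/(t(t+1))$. Subtracting the two displays and using (10), we obtain

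$$\mathbb E\sum_t\big(l_{t,i}-c_{t,i}(f)\big)\le\Gamma_T-\frac{11\ln N}\lambda.\tag{11}$$

*Selection.* Since $|f_{t,j}(x_t)|\le\|f_{t,j}\|_j\le1/\lambda$, the entries of $l_t$ differ by at most $S=2/\lambda+1/(2\lambda)=5/(2\lambda)$ in either mode. Their variance under $p_t$ is at most $S^2/4$, and also at most $S^2(1-p_{t,j})$ for every $j$. For $N\ge2$, the last term of (2) is at most $11(\ln N)/\lambda$. For $N=1$ there is no selection cost.

Now add (2) and (11), use $c_{t,i}(f)\le\mathcal L_t(\kappa_i,f)$, and take the best $(i,f)$. By Jensen's inequality, for every $j$,

$$\mathrm{Reg}_T\le\Gamma_T+\frac5\lambda\Big(\ln N\cdot\min\Big\{\frac T4,\ \mathbb E\sum_t(1-p_{t,j})\Big\}\Big)^{1/2}.\tag{12}$$

This proves (a).

In case (b), the conditional expected loss of the learner at round $t$ is at least $F(\kappa_{i^*})+\Delta(1-p_{t,i^*})$. The expected total loss of the best comparator is at most $TF(\kappa_{i^*})$. Thus $Y:=\mathbb E\,\mathrm{Reg}_T\ge\Delta\,\mathbb E\sum_t(1-p_{t,i^*})\ge0$. Averaging (12) over the data gives

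$$Y\le\mathbb E\,\Gamma_T+\frac5\lambda\sqrt{\frac{Y\ln N}\Delta},$$

and solving for $\sqrt Y$ proves (b). This last self-bounding argument follows Gaillard *et al.* (2014). □

**Remark 1.** Suppose that, for each candidate, all inputs lie within feature distance $r$ of at most $m/N$ fixed centers. This is a fixed-center analogue of the assumption of Zhang and Liao (2018). Then $\mathrm{tail}_m(M_t)\le Ntr^2$, and for fixed $\lambda,\varepsilon$ the budget term is $O((NTr^2+\ln T)/B)$. The corresponding terms of their bound have order $Tr+B\ln T$.

**Remark 2.** For the hinge loss, balanced classes and $\lambda\ge1$, inequality (13) below gives $F(\kappa)=1-\mathrm{MMD}^2(\kappa)/(8\lambda)$. The gap condition then says exactly that one candidate uniquely maximizes the MMD between the classes.

### 5.2 Lower Bounds and Optimality

The following bounds hold even for learners that remember the whole past, provided that each hypothesis uses at most $B$ past inputs. Part (a) adapts the logarithmic lower bound for strongly convex games [Abernethy *et al.*, 2008] to the hinge loss. Part (b) is a quantitative form of the orthogonal-inputs argument [Dekel *et al.*, 2008]. Part (c) uses the binary search of Ben-David *et al.* (2009).

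**Theorem 3.** *Let $b=\min\{1,\lambda\}$.*

*(a) For every $0<a<b$,*
$$\mathcal R_T^{\rm mix}\ge\frac{1-a^2}{2\lambda}\ln\Big(1+\frac{a^2T}{\pi^2}\Big).$$

*(b) If $\mathcal X$ contains $n>B$ points on which every candidate has kernel matrix at least $\Lambda I$, with $\Lambda>0$, then*
$$\mathcal R_T^{\rm mix}\ge\frac{b^2\Lambda(n-B)}{2\lambda n^2}\,T.$$

*(c) Let the candidates be Gaussian, $2\le N\le2^T$ and $0\in\mathcal X$. If for each $i<N$ some $\tilde x_i\in\mathcal X$ satisfies $\kappa_{i+1}(\tilde x_i,0)-\kappa_i(\tilde x_i,0)\ge\gamma>0$, then*
$$\mathcal R_T^{\rm mix}\ge\frac{b\gamma}{14\lambda}\sqrt{T\lfloor\log_2N\rfloor}.$$

*Proof.* It suffices to bound the average regret over a random sequence. For a random example $(x,y)$, let $\mu_\kappa=\mathbb E[y\kappa(\cdot,x)]$. The hinge loss is at least $1-yf(x)$, so

$$\mathbb E\,\mathcal L(\kappa,f)\ge1-\frac{\|\mu_\kappa\|^2}{2\lambda}+\frac\lambda2\Big\|f-\frac{\mu_\kappa}\lambda\Big\|^2,\tag{13}$$

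with norms in $\mathcal H_\kappa$. If $\|\mu_\kappa\|\le\lambda$, equality holds at $f=\mu_\kappa/\lambda$, because then $|f|\le1$. All distributions below satisfy this condition.

Moreover, $\|\mu_{\kappa_p}\|^2=\sum_ip_i\|\mu_{\kappa_i}\|^2\le\max_i\|\mu_{\kappa_i}\|^2$. For i.i.d. examples, the expected regret is therefore at least

$$\frac\lambda2\sum_t\mathbb E\big\|f_t-\mu_{\kappa^{(t)}}/\lambda\big\|^2.\tag{14}$$

(a) Repeat one input $x_0$ with i.i.d. labels of mean $u$, where $u$ has the prior in (3). Given $u$, we have $\mu_\kappa=u\kappa(\cdot,x_0)$. Evaluating at $x_0$ shows that (14) is at least $\sum_t\mathbb E(\lambda f_t(x_0)-u)^2/(2\lambda)$. Average over $u$ and apply (3), conditionally on the random bits of the learner. The $t$-th expectation is at least $(1-a^2)/(t-1+\pi^2/a^2)$, and comparison with an integral gives the claim.

(b) Draw the inputs uniformly from the $n$ points, with independent labels of mean $b$. Then $\mu_\kappa/\lambda$ has coefficient $b/(\lambda n)$ at each point, whereas $f_t$ has coefficient zero at $n-B$ or more of them. The kernel matrix of every $\kappa_p$ is at least $\Lambda I$. Each squared norm in (14) is thus at least $\Lambda(n-B)b^2/(\lambda n)^2$.

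(c) At each round, with probability $1/2$ present the input $0$ with a label of mean $b$. Otherwise present a test point, determined by the earlier examples, with a uniformly random label. Conditionally on the past, $\mu_\kappa=(b/2)\kappa(\cdot,0)$ whatever the test point. By (13), the expected total loss of the learner is at least $T(1-b^2/(8\lambda))$.

Let $\eta_t=y_t$ on test rounds and $\eta_t=0$ otherwise, and let $x_t'$ be the test point designated for round $t$. The function $f_i^*=b\kappa_i(\cdot,0)/(2\lambda)$ has loss exactly

$$1-\frac b{2\lambda}y_t\kappa_i(x_t,0)+\frac{b^2}{8\lambda}.$$

On non-test rounds this does not depend on $i$. Hence, for any index $I$ chosen in hindsight, the expected regret is at least

$$\frac b{2\lambda}\,\mathbb E\sum_t\eta_t\kappa_I(x_t',0).\tag{15}$$

Use $J=\lfloor\log_2N\rfloor$ phases of $n=\lfloor T/J\rfloor\ge T/(2J)$ rounds each, starting with the block of indices $[2^J]$. In a phase, split the current block into halves and use the test point $\tilde x_i$, where $i$ is the last index of the lower half. Let $X$ be the sum of the $\eta_t$ in the phase. Keep the upper half if $X\ge0$, and the lower half otherwise. Let $I$ be the final index. Any leftover rounds use an arbitrary test point and contribute zero to (15).

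Let $\bar\kappa$ be the midpoint of $\kappa_i(\tilde x_i,0)$ and $\kappa_{i+1}(\tilde x_i,0)$. Since $\kappa_j(\tilde x_i,0)$ increases with $j$,

$$X\kappa_I(\tilde x_i,0)\ge\bar\kappa X+\gamma|X|/2.$$

Here $\mathbb E[\bar\kappa X]=0$, as $\bar\kappa$ is determined before the phase. Since $\mathbb EX^2=n/2$ and $\mathbb EX^4\le3n^2/4$, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{n/6}$. So (15) is at least $b\gamma J\sqrt{n/6}/(4\lambda)\ge b\gamma\sqrt{TJ}/(14\lambda)$. □

We first apply the bounds to geometrically spaced widths, such as those in the experiments of Zhang and Liao (2018).

**Corollary 1.** *Let $\mathcal X=\mathbb R^d$, and let the candidates be Gaussian with $\sigma_{i+1}\ge2\sigma_i$. For $B\ge3$, $T\ge2$ and $N\le2^T$, both $\mathcal R_T^{\rm sel}$ and $\mathcal R_T^{\rm mix}$ are*

$$\Theta\Big(\ln T+\frac TB+\sqrt{T\ln N}\Big),$$

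*with constants that depend only on $\lambda$.*

*Proof.* The upper bound is Theorem 2(a) with $\varepsilon=1/3$. For the lower bound, take the largest of the three bounds of Theorem 3. In (a), let $a=b/2$. In (b), take $n=2B$ points so far apart that $\Lambda=1/2$ is valid. In (c), take $\|\tilde x_i\|=\sigma_i$, which allows $\gamma=e^{-1/8}-e^{-1/2}>1/4$. □

The dependence on the spectrum is also optimal, for every kernel. For $N=1$, let $\rho_k$ be the supremum of $\mathrm{tail}_k(K)/n$ over all $n$ and all kernel matrices $K$ of $n$ inputs in $\mathcal X$, with repetitions allowed.

**Corollary 2.** *For $N=1$, $B\ge6$ and $T\ge2$, there are $c_\lambda,C_\lambda>0$, depending only on $\lambda$, such that*

$$c_\lambda\Big(\ln T+\frac{T\rho_{8B}}B\Big)\le\mathcal R_T\le C_\lambda\Big(\ln T+\frac{T\rho_{\lfloor B/2\rfloor}}B\Big).$$

*Proof.* For the upper bound, apply Theorem 2(a) with $\varepsilon=1/6$, so that $\tau_t\le6(2+t\rho_{\lfloor B/2\rfloor})$.

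For the lower bound, let $K$ be an $n\times n$ kernel matrix with $\tau=\mathrm{tail}_{8B}(K)>0$. Truncate its eigenvalues at $\tau/(8B)$ to obtain $K'\preceq K$. Either the first $8B$ eigenvalues of $K'$ all equal $\tau/(8B)$, or the tail is untouched. In both cases $\operatorname{tr}K'\ge\tau$. Restricted invertibility applied to $K'$ gives $2B$ points whose kernel matrix is at least $\tau I/(4n)$. Theorem 3(b) then gives $\mathcal R_T\ge b^2T\tau/(32\lambda Bn)$. Take the supremum over $K$ and combine with Theorem 3(a). □

For Gaussian kernels on a bounded domain, letting $\varepsilon$ tend to zero identifies even the constant in the budget. We need two spectral estimates. The first uses a Taylor expansion, as do Jézéquel *et al.* (2019).

**Lemma 2.** *Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$ with $R>0$, and let the candidates be Gaussian. There is $C=C(d,R,\sigma_1,\sigma_N)$ such that the following hold for all $k\ge1$.*

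*(a) If $m\ge\binom{k-1+d}d$, then $\mathrm{tail}_m(\sum_iK_{i,t})$ and $\mathrm{tail}_{Nm}(\bigoplus_iK_{i,t})$ are at most $NtC^k/k!$.*

*(b) There are $\binom{k+d}d$ points in $\mathcal X$ on which every candidate has kernel matrix at least $I/(C^kk!)$.*

*Proof.* (a) The Gaussian kernel of width $\sigma$ has the feature map $x\mapsto e^{\mathrm i\langle\omega,x\rangle}$ into $L^2$ of $\omega\sim\mathcal N(0,\sigma^{-2}I)$, regarded as a real Hilbert space. Truncate the exponential series below degree $k$. The result is a combination of $\binom{k-1+d}d$ fixed vectors, whose coefficients are the monomials in $x$ of degree less than $k$. The squared norm of the remainder is at most

$$\frac{\mathbb E\langle\omega,x\rangle^{2k}}{(k!)^2}\le\frac{(2k-1)!!\,(R/\sigma)^{2k}}{(k!)^2}\le\frac{(2R^2/\sigma^2)^k}{k!}.$$

Applying (1) to each block gives the bound for the direct sum. The monomials are the same for all widths, so stacking the $N$ feature maps does not increase the number of fixed vectors. This gives the bound for the sum.

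(b) Take the points $x_a=Ra/k$, where $a\in\mathbb Z_{\ge0}^d$ and $|a|=\sum_ja_j\le k$. With $u=x/R$, $u_0=1-\sum_{j\ge1}u_j$ and $a_0=k-|a|$, define

$$L_a(x)=\prod_{j=0}^d\frac1{a_j!}\prod_{l=0}^{a_j-1}(ku_j-l).$$

Then $L_a(x_{a'})=\prod_{j=0}^d\binom{a_j'}{a_j}$, which is 1 for $a'=a$ and 0 otherwise. As a polynomial in $u_1,\dots,u_d$, each of the $k$ linear factors has coefficients of total absolute value at most $(d+1)k$. Also $1/\prod_ja_j!\le(d+1)^k/k!$. So the coefficients of $L_a$ have total absolute value at most $(e(d+1)^2)^k$.

Let $K$ be the kernel matrix of width $\sigma$ on these points. Expanding $e^{\langle x,x'\rangle/\sigma^2}$ over multi-indices $\beta$ gives, for any vector $v$,

$$v^\top Kv=\sum_\beta\frac{(R/\sigma)^{2|\beta|}}{\beta!}\,s_\beta^2,\qquad s_\beta=\sum_av_ae^{-\|x_a\|^2/(2\sigma^2)}(x_a/R)^\beta.$$

Hence $|s_\beta|\le\max\{1,\sigma/R\}^k\sqrt{k!\,v^\top Kv}$ for $|\beta|\le k$. Combining the $s_\beta$ with the coefficients of $L_a$ isolates the term of index $a$, so

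$$|v_a|\le e^{R^2/(2\sigma^2)}\big(e(d+1)^2\max\{1,\sigma/R\}\big)^k\sqrt{k!\,v^\top Kv}.$$

Square and sum over the at most $(d+1)^k$ points. □

**Corollary 3.** *In the setting of Lemma 2, fix $d$, $R$, $\lambda$, the candidates and $c>0$. Use the hinge loss, and let $T\to\infty$ with*

$$B=\Big\lceil\frac1{d!}\Big(\frac{c\ln T}{\ln\ln T}\Big)^d\Big\rceil.$$

*(a) For $N=1$, we have $\mathcal R_T=T^{1-c+o(1)}$ if $c<1$, and $\mathcal R_T=(1+o(1))\ln T/(2\lambda)$ if $c>1$.*

*(b) For $N\ge2$, we have $\mathcal R_T^{\rm mix}=T^{\max\{1/2,\,1-c\}+o(1)}$.*

*(c) Let $c>1$, and let $\varepsilon$ be a sufficiently small constant depending on $c$ and $d$. On i.i.d. data with a fixed gap $\Delta>0$, OKS-BIS has expected regret at most $(1+o(1))\ln T/(2\lambda)$, in mix mode with budget $B$ and in select mode with budget $NB$.*

*Proof.* If $k=\lfloor c'\ln T/\ln\ln T\rfloor$ for a fixed $c'>0$, then

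$$k!=T^{c'+o(1)},\qquad C^k=T^{o(1)},\qquad\binom{k-1+d}d\sim\binom{k+d}d\sim(c'/c)^dB.$$

For $c'<c$, fix $\varepsilon$ with $1-3\varepsilon>(c'/c)^d$. Lemma 2(a) applies for large $T$. Since $B\to\infty$, the budget term is at most $o(\ln T)+T^{1-c'+o(1)}$ on every sequence. This holds in mix mode with budget $B$ and in select mode with budget $NB$. Theorem 2 now gives all the upper bounds, on choosing $1<c'<c$ when $c>1$ and letting $c'\uparrow c$ otherwise.

For $c'>c$, Lemma 2(b) supplies more than $B$ points for large $T$, and Theorem 3(b) gives $\mathcal R_T^{\rm mix}\ge T^{1-c'-o(1)}$. Let $c'\downarrow c$. Theorem 3(a) with $a=(\ln T)^{-1/2}$ gives the lower bound $(1-o(1))\ln T/(2\lambda)$. For $N\ge2$, any nonzero test point gives some $\gamma>0$ in Theorem 3(c), and hence the lower bound $\Omega(\sqrt T)$. □

**Remark 3.** For Gaussian candidates, logarithmic regret on all sequences is impossible with a constant budget. It is also impossible with two distinct widths, whatever the budget. So the conditional rate of Zhang and Liao (2018) cannot be made unconditional in our protocol, and some assumption such as the gap in Theorem 2(b) is necessary. The scale $(\ln T/\ln\ln T)^d$ is familiar from the Gaussian spectrum, for instance in kernel bandits [Ma and Scarlett, 2026]. Corollary 3 shows that, with the constant $1/d!$, it is the budget at which the regret changes from polynomial to logarithmic.

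### 5.3 Computational Complexities of BIS

At most one step per round deletes an example. While $W_t$ is constant, at most $\varepsilon B$ steps raise a weight to $W_t$, and $W_t$ takes at most $2+\log_2(T/B)$ values for $B<t\le T$. Thus there are $O(T)$ steps in total. Each update in BALANCE is a rank-one change of $U$ and costs $O(B^2)$ arithmetic operations, and MOVE costs $O(B^3)$. For Gaussian candidates, the predictions and norms cost $O(dB+NB^2)$ per round, using stored pairwise distances.

A cheaper *pairwise* variant skips BALANCE and takes $U=(e_j-e_l)(e_j-e_l)^\top$ for any two active indices. This is the pivotal method of Deville and Tillé (1998). Since $U\mathbf 1=0$ and $U\preceq2\operatorname{diag}(U)$, it retains Theorem 1(a), Theorem 2 with $\tau_t=t$, and the upper bound of Corollary 1. A step changes only two weights, so the alignments $\|h_{t,i}\|_i^2$ can be updated incrementally.

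| Variant | Amortized time per round | Stored numbers | Budget term |
|---|---|---|---|
| Pairwise | $O((d+N)B)$ | $O((d+N)B)$ | $\tau_t=t$ |
| Balanced | $O(dB+NB^2+B^3\ln(NT))$ | $O((d+N+B)B)$ | spectral $\tau_t$ |

Table 1: Complexities of OKS-BIS for Gaussian candidates and fixed $\varepsilon$.

Both variants in Table 1 update every candidate at every round. Their maintenance is therefore more expensive than that of OKS-ISKA, which does so in only $O(B\ln T)$ rounds in expectation.

## 6 Conclusion

We have bounded the regularized regret of budgeted online kernel selection without assumptions on the data, and shown that the costs of learning, of the budget and of selection are each optimal for fixed $\lambda$. For a Gaussian kernel on a ball, logarithmic regret begins at the budget $(1+o(1))(\ln T/\ln\ln T)^d/d!$. The same budget suffices to mix any fixed set of widths on i.i.d. data with a gap. The results are theoretical and concern sequences that do not react to the learner. We leave open the optimal dependence on small $\lambda$, and whether select mode needs the factor $N$ in Corollary 3(c).

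## References

[Abernethy *et al.*, 2008] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

[Bansal, 2019] N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

[Ben-David *et al.*, 2009] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[Calandriello *et al.*, 2017] D. Calandriello, A. Lazaric, and M. Valko. Efficient second-order online kernel learning with adaptive embedding. In *NIPS*, 2017.

[Cohen *et al.*, 2009] E. Cohen, N. Duffield, H. Kaplan, C. Lund, and M. Thorup. Stream sampling for variance-optimal estimation of subset sums. In *SODA*, 2009.

[de Rooij *et al.*, 2014] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, 15, 2014.

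[Dekel *et al.*, 2008] O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based perceptron on a budget. *SIAM Journal on Computing*, 37, 2008.

[Deville and Tillé, 1998] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

[Deville and Tillé, 2004] J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 91, 2004.

[Forster, 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

[Gaillard *et al.*, 2014] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

[Gill and Levit, 1995] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[Harshaw *et al.*, 2024] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

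[Hayakawa *et al.*, 2022] S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. In *NeurIPS*, 2022.

[Hazan *et al.*, 2007] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[Jézéquel *et al.*, 2019] R. Jézéquel, P. Gaillard, and A. Rudi. Efficient online learning with kernels for adversarial large scale problems. In *NeurIPS*, 2019.

[Li and Liao, 2022] J. Li and S. Liao. Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning*, 111, 2022.

[Li and Liao, 2024] J. Li and S. Liao. Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916, 2024.

[Ma and Scarlett, 2026] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

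[Neumayer *et al.*, 2026] S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

[Spielman and Srivastava, 2012] D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190, 2012.

[Wang *et al.*, 2012] Z. Wang, K. Crammer, and S. Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*, 13, 2012.

[Yang *et al.*, 2012] T. Yang, M. Mahdavi, R. Jin, J. Yi, and S. C. H. Hoi. Online kernel selection: Algorithms and evaluations. In *AAAI*, 2012.

[Zhang and Liao, 2018] X. Zhang and S. Liao. Online kernel selection via incremental sketched kernel alignment. In *IJCAI*, 2018.

[Zhang *et al.*, 2021] X. Zhang, S. Liao, J. Xu, and J.-R. Wen. Regret bounds for online kernel selection in continuous kernel space. In *AAAI*, 2021.

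[Zhao *et al.*, 2012] P. Zhao, J. Wang, P. Wu, R. Jin, and S. C. H. Hoi. Fast bounded online gradient descent algorithms for scalable kernel-based online learning. In *ICML*, 2012.
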